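# On the Conditioning and Sample Complexity Analysis of Deep Q-Networks with Growing Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Local guarantees for deep Q-networks (DQNs) depend on a curvature constant: the smallest eigenvalue of the Fisher matrix of the network that represents $Q^\star$. Beyond one hidden layer this eigenvalue is zero, because neurons can be rescaled, and its size modulo rescaling has not been known. This paper determines it for random networks of width $K$ and depth $L$ with Gaussian inputs, allowing $L$ to grow as a small power of $K$. For ReLU networks, the smallest nonzero eigenvalue is $(K^2L)^{-(2/(9\pi^2)+o(1))L^2}$, and the eigenvalues above it follow an explicit power law. For leaky ReLU networks with slope $1-L^{-1/2}$, it is at least $K^{-C}$, with $C$ independent of the depth. Consequently, under realizability, density and margin conditions, DQN with $\varepsilon$-greedy exploration converges locally on the leaky networks with polynomially many samples and steps. Recovering the ReLU networks takes $K^{\Theta(L^2)}$ samples. The proof reads the weights off the places where four neurons switch together, which avoids any induction that loses a factor per layer.

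## 1 Introduction

Reinforcement learning seeks a good policy for a Markov decision process (MDP) from observed transitions. The deep Q-network [1] does so by fitting a multi-layer network to bootstrapped targets, using data collected by an $\varepsilon$-greedy policy.

Zhang et al. [2] proposed to analyze DQN as a model recovery problem. In their setting, a network with weights $W^\star$ represents $Q^\star$, and training starts near $W^\star$. Their radius of convergence is proportional to a curvature constant $\rho$, and their buffer size is proportional to $\rho^{-2}L$. Holding $\rho$ fixed, they conclude that the sample complexity is linear in the depth.

The behavior of $\rho$ therefore decides what such a theory says about deep networks, and three issues arise. First, the constant in [2, Definition 2] is a minimum over all directions in weight space. It is zero for $L\ge2$, since rescaling a neuron leaves the function unchanged. Second, the proof in [2] treats one layer at a time, and beyond the first layer it gives positivity without a rate. It does not exclude cancellation between changes in different layers. Third, the natural repair is to recover the layers in order, which loses a factor at each layer and cannot give a bound polynomial in $L$.

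**Table 1.** Representative results on the curvature at a teacher network.

| Work | Many hidden layers | Quantitative lower bound | Sharp in depth | DQN |
|---|---|---|---|---|
| Zhong et al. [9] | ✗ | ✓ | ✗ | ✗ |
| Karakida et al. [11] | ✓ | ✗ | ✗ | ✗ |
| Grigsby et al. [19] | ✓ | ✗ | ✗ | ✗ |
| Zhang et al. [2] | ✓ | ✗ | ✗ | ✓ |
| This work | ✓ | ✓ | ✓ | ✓ |

**Contributions.** This paper resolves the three issues for random teachers. We know of no earlier polynomial lower bound on the smallest nonzero Fisher eigenvalue of a fully connected rectifier network of growing depth.

**1. A lower bound for all layers jointly.** Rescalings are the only flat directions. Apart from a fixed polynomial factor, the depth enters the bound through a single number: the correlation between the hidden representations of two independent inputs.

**2. The exact depth law for ReLU networks.** We find the leading constant in the exponent of the smallest nonzero eigenvalue, and of the eigenvalues above it.

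**3. The sample complexity of DQN as a function of depth.** We prove local convergence with constants that are polynomial in the width and in the inverse curvature. The resulting sample complexity is polynomial for a suitably leaky activation. For ReLU it is $K^{\Theta(L^2)}$.

## 2 Related Works

**Q-learning with neural networks.** Global analyses typically assume that Bellman backups can be approximated and that each regression is solved exactly [3, 4], or they linearize a very wide network [5]. Local guarantees without Bellman completeness are studied in [2] and, for soft fitted Q-iteration, in [6]. The on-policy contraction used in Theorem 3 goes back to [7]; see [8] for Q-learning.

**Curvature of neural networks.** Local strong convexity at a one-hidden-layer teacher was proved in [9], and the limiting Fisher spectrum for one hidden layer was computed in [10]. For deep networks, [11] finds the mean, variance and maximum of the eigenvalues. Lower bounds on tangent kernel matrices [12] concern fewer samples than parameters, so they do not control every direction in weight space. Recent work relates small Hessian eigenvalues to approximate or broken symmetries [13, 14].

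**Identifiability of ReLU networks.** The idea of reading weights from the surfaces on which neurons switch, and from their intersections, comes from [15, 16, 17]. Path products are used as invariants in [18], and the absence of hidden symmetries is studied in [19]. Our proof makes these ideas quantitative.

**Signal propagation.** The correlation recursion and its concentration are standard [20], and its ReLU asymptotics appear in [21]. It was observed in [22] that deep ReLU neurons become almost always on or almost always off. Nearly linear leaky activations were introduced in [23, 24] to prevent the collapse of correlations. Our stability lemma is in the spirit of [25].

## 3 Problem Formulation: Notation, Background, and Algorithm

**The Markov decision process.** Consider an MDP with a finite action set $\mathcal A$, reward $r(s,a)$, discount factor $\gamma\in[0,1)$ and features $x(s,a)\in\mathbb R^d$. Its optimal values satisfy
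$$Q^\star(s,a)=r(s,a)+\gamma\,\mathbb E[V^\star(s')\mid s,a],\qquad V^\star(s)=\max_aQ^\star(s,a).$$

**The deep neural network model.** We use the architecture of [2] with the activation $\phi(z)=\max\{z,\alpha z\}$, where $0\le\alpha<1$. ReLU is the case $\alpha=0$. There are $L$ hidden layers of $K$ neurons:
$$h_0=x,\qquad z_\ell=W_\ell^\top h_{\ell-1},\qquad h_\ell=\phi(z_\ell),\qquad Q(W;x)=\mathbf 1^\top h_L/K .$$
We set $\phi'(0)=\alpha$. The weight of $W^\star$ from node $i$ to neuron $j$ is written $w_{ji}$. Norms of weights are Euclidean.

Let $\chi$ be a function on the nodes that vanishes on the inputs and on layer $L$. The weights $e^{\chi_j-\chi_i}w_{ji}$ define the same function as $W^\star$. These *rescalings* form a manifold $\mathcal M$. Its tangent space $\mathcal T$ at $W^\star$ consists of the directions $\delta_{ji}=(\chi_j-\chi_i)w_{ji}$.

### 3.1 The Deep Q-Network Algorithm

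We study the algorithm of [2] without momentum.

> **Algorithm 1.** For $t=0,\dots,T-1$:
> 1. Use the $\varepsilon_t$-greedy policy of $Q(W^{(t,0)})$ as the behavior policy.
> 2. For $m=0,\dots,M-1$, draw $N$ transitions, set $y_n=r_n+\gamma\max_aQ(W^{(t,0)};x(s_n',a))$, and update
> $$W^{(t,m+1)}=W^{(t,m)}-\frac\eta N\sum_{n}\big(Q(W^{(t,m)};x_n)-y_n\big)\nabla_WQ(W^{(t,m)};x_n).$$
> 3. Set $W^{(t+1,0)}=W^{(t,M)}$.

## 4 Theoretical Results

### 4.1 Takeaways of the Theoretical Findings

**Table 2.** Main notation.

| Symbol | Meaning |
|---|---|
| $\nu$ | The law $\mathcal N(0,I_d)$; the *mass* of a set is its $\nu$-measure |
| $P$ | The number $K^2L$ |
| $\rho_k$ | The $k$-th smallest Fisher eigenvalue modulo rescaling |
| $\kappa$ | The correlation odds in the last layer (Definition 2) |
| $e_t$ | The distance from $W^{(t,0)}$ to $\mathcal M$ |

**(T1) Rarely switching neurons cause the ill-conditioning.** Cancellation between layers costs only a fixed polynomial factor, however many layers there are.

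**(T2) For ReLU, the cost of depth is exponential in $L^2$.** Up to lower-order terms in the exponent, the least visible parameter is a weight joining two neurons that are almost always off.

**(T3) The activation can remove this cost.** With slope $1-L^{-1/2}$, the condition number is polynomial.

### 4.2 Assumptions

Throughout, $K$ is sufficiently large. The constants $c$, $C$ and those in $K^{O(1)}$ do not depend on $K$, $L$, $d$ or $\alpha$.

**Assumption 1.** We have $L\ge2$, $\sqrt K\le d\le K^2$ and $\max\{L,(1-\alpha)^{-1}\}\le K^{1/1000}$. The entries of $W^\star_\ell$ are independent $\mathcal N(0,\sigma_\ell^2)$, with $\sigma_1^2=1/d$ and $\sigma_\ell^2=2/((1+\alpha^2)K)$ for $\ell\ge2$.

This is the usual variance-preserving ensemble. The next two assumptions are needed only for DQN.

**Assumption 2.** We have $Q^\star(s,a)=Q(W^\star;x(s,a))$, where the MDP may depend on $W^\star$. Each mini-batch consists of fresh independent transitions from a stationary distribution $\mu_t$ of the behavior policy.

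**Assumption 3.** Every $\mu_t$ satisfies the following.

1. The law of $x(s,a)$ under $(s,a)\sim\mu_t$ is at least $\nu/C_\mu$.
2. For each fixed $a$, the law of $x(s,a)$ under $s\sim\mu_t$ is at most $C_\mu\nu$.
3. The gap between the two largest values of $Q^\star(s,\cdot)$ is at most $u$ with probability at most $C_\mu u$, for every $u>0$.

Moreover, $C_\mu$, $|\mathcal A|$ and $(1-\gamma)^{-1}$ are at most $K^{C_0}$. Constants in the results on DQN may depend on $C_0$.

Condition 3 is a margin condition. It plays the role of the Hölder condition on $C_t$ in [2]. Regression on Gaussian inputs is the case of one action and $\gamma=0$.

**Definition 1.** The Fisher matrix is $F=\mathbb E_{x\sim\nu}[\nabla_WQ(W^\star;x)\nabla_WQ(W^\star;x)^\top]$. It vanishes on $\mathcal T$. Its eigenvalues on $\mathcal T^\perp$ are $\rho_1\le\rho_2\le\cdots$.

**Definition 2.** Let $b=(1-\alpha)^2/(\pi(1+\alpha^2))$ and
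$$c_0=0,\qquad c_{\ell+1}=c_\ell+b\Big(\sqrt{1-c_\ell^2}-c_\ell\arccos c_\ell\Big).\tag{1}$$
Set $\kappa_\ell=c_{\ell-1}/(1-c_{\ell-1})$, which increases with $\ell$, and $\kappa=\kappa_L$.

**Definition 3.** For $\ell\ge1$, let $m_\ell$ be the unit vector along $\mathbb E_x[h_\ell/\|h_\ell\|]$. Here $0/0=0$, and $m_\ell$ is a fixed unit vector if the mean vanishes. Let $m_0=0$. The *offset* of neuron $j$ in layer $\ell$, with incoming weights $w_j$, is $g_j=w_j^\top m_{\ell-1}/\sigma_\ell$. All other nodes have offset zero.

Let $o_\ell$ be a neuron of layer $\ell$ with the smallest $|g_j|$, and let $o_0$ be the first input. Add an output node $o_{L+1}$, joined to layer $L$ by the fixed weights $1/K$, and a source $o_{-1}$, joined to the inputs by fixed weights $1$.

For a direction $\delta$, put $\xi_{ji}=\delta_{ji}/w_{ji}$, with $\xi=0$ on the fixed edges. The *defect* of an edge $(j,i)$, where $j$ lies in layer $\ell\in\{1,\dots,L+1\}$, is
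$$D_{ji}(\delta)=\big(\xi_{ji}+\xi_{i,o_{\ell-2}}\big)-\big(\xi_{j,o_{\ell-1}}+\xi_{o_{\ell-1},o_{\ell-2}}\big).$$
It compares two paths from $o_{\ell-2}$ to $j$, and it vanishes on $\mathcal T$.

### 4.3 Major Theoretical Results

The key lemma says that each defect is visible in the function. The cost depends only on the two ends of the edge.

**Lemma 1 (Visibility of defects).** Under Assumption 1, with probability $1-O(1/K)$, all directions $\delta$ and all edges $(j,i)$ satisfy
$$D_{ji}(\delta)^2\le K^{O(1)}\,e^{\kappa(g_i^2+g_j^2)/2}\;\delta^\top F\delta .$$

**Theorem 1 (Conditioning).** Suppose Assumption 1 holds. Let $1\le k\le P/4$ and $q\ge1$. With probability at least $1-1/q-O(1/K)$,
$$\rho_k\ \ge\ K^{-C}\Big(\frac{k}{qP}\Big)^{\kappa}\qquad\text{and}\qquad\|F\|\le K^{C}.$$

**Corollary 1 (Polynomial conditioning).** If $\alpha\ge1-L^{-1/2}$, then $\rho_1\ge K^{-C-4}$ with probability $1-O(1/K)$.

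**Remark 1 (The network remains nonlinear).** For $\alpha=1-L^{-1/2}$ we have $bL\ge1/(2\pi)$. The correlation $c_L$ is then bounded away from zero, which is its value for a linear network.

For ReLU, the exponent in Theorem 1 is asymptotically exact.

**Theorem 2 (The ReLU spectrum).** Suppose Assumption 1 holds with $\alpha=0$. Fix $s\in[0,1)$ and let $k=\lceil P^s\rceil$. As $K,L\to\infty$,
$$\frac{\log(1/\rho_k)}{L^2\log P}\ \longrightarrow\ \frac{2(1-s)}{9\pi^2}\qquad\text{in probability.}$$

**Remark 2 (Single layers).** The proof exhibits a diagonal entry of $F$ that attains the exponent for $s=0$. The layerwise curvature used in [2] is therefore also at most $K^{-\Omega(L^2)}$ for these teachers.

**Theorem 3 (Convergence to $Q^\star$).** With probability $1-O(1/K)$ over the teacher in Assumption 1, the following holds for every MDP satisfying Assumptions 2 and 3. Let $\rho=\min\{\rho_1,1\}$ and $\Gamma=(K/\rho)^C$. For each $M$ there is a step size $\eta$ such that, if
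$$\varepsilon_t\le1-\gamma,\qquad\|W^{(0,0)}-W^\star\|\le1/\Gamma,\qquad N\ge\Gamma\,T^3M,$$
then with probability at least $1-1/K$ over the samples, for all $t\le T$,
$$e_t\le(1-1/\Gamma)^te_0+\Gamma\sqrt{TM/N}.$$
In addition, $\|Q(W^{(t,0)})-Q(W^\star)\|_{L^2(\nu)}\le K^{O(1)}e_t$.

**Corollary 2 (Sample complexity).** For fixed $M$ and $\beta\in(0,1/2)$, Algorithm 1 reaches $e_T\le\beta$ with $\Gamma^{O(1)}\beta^{-2}\log^4(1/\beta)$ transitions.

1. If $\alpha\ge1-L^{-1/2}$, then $\Gamma=K^{O(1)}$.
2. If $\alpha=0$, then $\Gamma=K^{O(L^2)}$. Conversely, with probability tending to one as $K,L\to\infty$, there is a weight whose decrease by any amount changes the network only on a set of mass at most $P^{-(2/(9\pi^2)-o(1))L^2}$. Hence $K^{\Omega(L^2)}$ Gaussian inputs are necessary to determine $W^\star$ up to rescaling, even when their exact labels are given.

### 4.4 The Roadmap of Proofs, Comparison with Existing Works, and Limitations

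A defect involves at most four neurons. Near an input at which all four are about to switch, a small random perturbation produces each of their activation patterns. The network is linear on each pattern. Mixed differences of these linear maps isolate the two path products in the defect, and their unknown common factors cancel. The main probabilistic task is to show that such inputs have enough mass, for every edge at once.

The positivity proof in [2] examines the jump across the switching surface of one neuron. Using four neurons makes each estimate independent of the estimates in other layers, so the errors do not compound.

The teacher is random, and the features must be comparable to Gaussian ones. Theorem 3 is local and uses small steps, so it does not give the rate per outer loop stated in [2]. The exponents $C$ and $1/1000$ are not optimized, and the matching upper bound is proved only for ReLU.

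## 5 Conclusions and Discussions

For random rectifier networks, the price of depth in model recovery is governed by the collapse of input correlations. It is $K^{\Theta(L^2)}$ for ReLU and polynomial when the activation prevents the collapse. Residual architectures, trained teachers and efficient initialization remain open.

---

# Supplementary Materials

Appendix A fixes notation. Appendix B derives the theorems from Lemma 1 and three preliminary lemmas. Appendices C and D prove Lemma 1. Appendix E proves the preliminary lemmas.

## A Definitions and Notations

Put $\iota=\exp(-K^{1/12})$ and $v_\ell(x)=\sigma_\ell^2\|h_{\ell-1}\|^2$. Write the incoming weights of a neuron in layer $\ell$ as
$$w_j=\sigma_\ell(g_jm_{\ell-1}+\tilde w_j).$$
Given the earlier layers, $\tilde w_j$ is standard Gaussian on $m_{\ell-1}^\perp$ and independent of $g_j$. The offsets in layers $2,\dots,L$ are independent standard Gaussians.

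Stack all hidden neurons, so that $z=Ux+Bh$ with $B$ strictly block lower triangular. Let $S=\operatorname{diag}\phi'(z)$ and $R=(I-BS)^{-1}$. Then $z=RUx$, the rows of $RU$ are the gradients $\nabla_xz_j$, and $(RB)_{ji}=\partial z_j/\partial h_i$. Let $J_j=\partial Q/\partial h_j$, with $J_j=1$ for the output node.

The *frozen network* with weights $(U',B')$ and prescribed slopes $S'$ has pre-activations $(I-B'S')^{-1}U'x$. If their signs agree with $S'$, they are the true pre-activations, by induction on the layers. We use the identity
$$I-B'S'=(I-BS)(I-E),\qquad E=RB(S'-S)+R(B'-B)S'.\tag{2}$$

An input is *regular* if it satisfies the following.

- **(R1)** $v_\ell\in[1/4,4]$ for all $\ell\le L$, and $Q(W^\star;x)\ge1/K$.
- **(R2)** In absolute value, the entries of $RB$ are at most $K^{-1/3}$ and those of $RU$ are at most $1$.
- **(R3)** Any four rows of $RU$ have smallest singular value at least $K^{-8}$.
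- **(R4)** At most $K^{1/4}$ neurons have $|z_j|\le K^{-2}$.

## B Proof of Theorems 1–3

**Lemma 2.** We have $(1-c_\ell)^{-1}\le(1+b\ell)^2$, and hence $\kappa\le L^2$. If $\alpha=0$, then $\kappa_\ell\sim2\ell^2/(9\pi^2)$.

**Lemma 3.** The following hold with probability $1-O(1/K)$.

(a) All weights satisfy $K^{-6}\le|w_{ji}|\le1$. All offsets satisfy $|g_j|\le\log K$, and $|g_{o_\ell}|\le K^{-1/2}$.

(b) The irregular inputs have mass at most $\iota$.

(c) For each $\ell$ there is a set $X_\ell$ of mass at least $1-\iota$ on which $v_1,\dots,v_\ell\in[1/4,4]$ and every neuron $j$ of layer $\ell$ satisfies
$$z_j(x)=\lambda(x)\big(\tilde w_j^\top u(x)+g_j\tau(x)\big).\tag{3}$$
Here $u(x)\perp m_{\ell-1}$ is a unit vector, $\lambda\in[\frac1{3L},2]$, $\tau\ge0$ and $|\tau^2-\kappa_\ell|\le K^{-1/7}$. Moreover,
$$\nu^{\otimes2}\big\{(x,x')\in X_\ell^2:\ |u(x)^\top u(x')|>K^{-1/7}\big\}\le\iota.\tag{4}$$

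(d) For $x\in X_L$ and a neuron $j$ in a layer $\ell<L$, the Jacobian $\partial h_{L-1}/\partial h_\ell$ changes the Gram matrix of the $j$-th coordinate vector and $h_\ell/\|h_\ell\|$ by at most $K^{-1/6}$ in each entry.

The objects $X_\ell,\lambda,u,\tau$, and the event that their stated bounds hold, depend only on the layers below $\ell$.

**Lemma 4.** With probability $1-O(1/K)$, whenever $\|W-W^\star\|\le r\le K^{-C}$, we have $\|\nabla_WQ(W;x)\|\le K^{O(1)}$ for regular $x$. The irregular inputs contribute at most $\iota^{1/5}$ to the $L^2(\nu)$ norm of this gradient. Furthermore,
$$\|\nabla_WQ(W)\|_{L^4(\nu)}\le K^{O(1)},\qquad\|\nabla_WQ(W)-\nabla_WQ(W^\star)\|_{L^2(\nu)}\le K^{O(1)}r^{1/4}+2\iota^{1/5}.$$

### B.1 Proof of Theorem 1 and Corollary 1

Lemma 4 gives the bound on $\|F\|$.

Call an edge *rare* if $(g_i^2+g_j^2)/2>\log(qP/k)$. At most $P$ edges have an endpoint with nonzero offset. Each is rare with probability at most $k/(qP)$, by the tail of a chi-squared variable with two degrees of freedom. So, with probability at least $1-1/q$, fewer than $k$ edges are rare.

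Let $\delta\in\mathcal T^\perp$ have zero defect on every rare edge. These directions form a subspace of codimension less than $k$ in $\mathcal T^\perp$. By Lemma 1, $D=\max|D_{ji}(\delta)|$ satisfies
$$D^2\le K^{O(1)}(qP/k)^\kappa\,\delta^\top F\delta.\tag{5}$$

Define $\chi_{o_{-1}}=0$ and $\chi_j=\chi_{o_{\ell-1}}+\xi_{j,o_{\ell-1}}$ for $j$ in layer $\ell$. Then $\chi$ vanishes on the inputs, and
$$D_{ji}=\xi_{ji}-(\chi_j-\chi_i).$$
Let $\theta=\chi_{o_{L+1}}$. The output edges give $|\chi_i-\theta|\le D$ throughout layer $L$. Replace $\chi$ by $\theta$ on that layer, and put $\delta'_{ji}=(\chi_j-\chi_i)w_{ji}$. Then $\|\delta-\delta'\|\le2D\|W^\star\|$.

The direction $\delta'$ is an element of $\mathcal T$ plus $\theta W_L^\star$. By homogeneity, the derivative of $Q$ along it is $\theta Q$. Therefore
$$|\theta|\,\|Q(W^\star)\|_{L^2(\nu)}\le\sqrt{\delta^\top F\delta}+\|F\|^{1/2}\|\delta-\delta'\|.$$
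The norm on the left is at least $1/(2K)$ by (R1). It follows that
$$\|\delta\|=\operatorname{dist}(\delta,\mathcal T)\le\|\delta-\delta'\|+|\theta|\|W^\star\|\le K^{O(1)}\big(D+\sqrt{\delta^\top F\delta}\big).$$
Together with (5) and the Courant–Fischer theorem, this proves Theorem 1.

If $\alpha\ge1-L^{-1/2}$, then $bL\le1/\pi$, so $\kappa<1$ by Lemma 2. Taking $k=1$ and $q=K$ gives Corollary 1. ∎

### B.2 Proof of Theorem 2

Theorem 1 with $q=\log K$, together with Lemma 2, gives the required lower bound on $\rho_k$. We prove the upper bound.

Suppose $j$ lies in layer $\ell$, $g_j<0$ and $x\in X_\ell$. By (3), the probability over $\tilde w_j$ that $z_j(x)>0$ is at most $e^{-g_j^2\tau(x)^2/2}$. For an edge $(j,i)$ between hidden neurons, apply this first to $i$, and then to $j$ on the inputs where $z_i>0$. Use Markov's inequality with a factor $K^4$ each time, and take a union bound over the edges. With probability $1-O(1/K)$, every such edge with $g_i,g_j<0$ satisfies
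$$\nu\{z_i>0,\ z_j>0\}\le K^{9}e^{-\kappa_{\ell-1}(g_i^2+g_j^2)/2}+2\iota.\tag{6}$$

Fix $0<\theta<1-s$. Discard the first neuron of each layer. By Gaussian tail estimates and Chernoff's bound, the following hold with probability tending to one.

- The layers above $(1-\theta)L$ contain at least $\lceil(KL)^s\rceil$ neurons $j$ with $g_j\le-\sqrt{2(1-s-\theta)\log(KL)}$.
- Each of the layers $2,\dots,L$ contains at least $\lceil K^s\rceil$ neurons $i$ with $g_i\le-\sqrt{2(1-s-\theta)\log K}$.

Join each such $j$ to the selected neurons of the preceding layer. This gives a set $\mathcal E$ of at least $k$ edges. By Lemma 2, the right side of (6) is at most
$$p=\exp\Big(-(1-s-\theta)(1-\theta)^2\big(\tfrac{2}{9\pi^2}-o(1)\big)L^2\log P\Big)$$
on each of them. Powers of $\iota$ are absorbed because $L^2\log P\le K^{1/100}$.

For ReLU, $\partial Q/\partial w_{ji}$ vanishes unless $z_i>0$ and $z_j>0$. By Lemma 4, every $\delta$ supported on $\mathcal E$ thus satisfies $\delta^\top F\delta\le K^{O(1)}p\|\delta\|^2$.

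Let the index $1$ denote the first neuron of the appropriate layer. The functional $\xi_{ji}-\xi_{j1}-\xi_{1i}+\xi_{11}$ vanishes on $\mathcal T$, has norm at most $2K^6$, and equals $\delta_{ji}/w_{ji}$ on these directions. Hence $\operatorname{dist}(\delta,\mathcal T)\ge K^{-O(1)}\|\delta\|$. Their projections onto $\mathcal T^\perp$ form a space of dimension at least $k$ with Rayleigh quotient at most $K^{O(1)}p$. So $\rho_k\le K^{O(1)}p$. Let $\theta\downarrow0$. ∎

### B.3 Proof of Theorem 3 and Corollary 2

Work on the events of Lemmas 3 and 4, and of Theorem 1 with $k=1$ and $q=K$. Then $\rho\ge\exp(-K^{1/100})$. Let $r=(\rho/K)^{C_1}$ with $C_1$ large, and let $\omega=r^{1/8}+\iota^{1/5}$. Every term $K^{O(1)}\omega$ below can then be made smaller than any prescribed fixed power of $\rho/K$.

**The mean update.** Let the target weights $W^-$ and the current weights $W$ lie within $r/2$ of $W^\star$. In the coordinates $\log|w_{ji}|$, the manifold $\mathcal M$ is affine. So $W^-$ has a nearest point $\bar W\in\mathcal M$, which lies within $r$ of $W^\star$. Put $\delta=W^--\bar W$ and $e=\|\delta\|$.

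The vector $\delta$ is orthogonal to $\Theta\mathcal T$, where $\Theta$ is diagonal with entries $\bar w_{ji}/w_{ji}$. Since $\|\Theta-I\|\le K^6r\le1/2$, we get $\operatorname{dist}(\delta,\mathcal T)\ge e/2$.

Let $\Delta=Q(W^-)-Q(W^\star)$. Integrate the gradient from $\bar W$ to $W^-$ and apply Lemma 4. For every $W'$ within $r$ of $W^\star$,
$$\|\Delta\|_{L^4(\nu)}\le K^{O(1)}e,\qquad\|\Delta-\delta^\top\nabla_WQ(W')\|_{L^2(\nu)}\le K^{O(1)}\omega e.\tag{7}$$
Write $\|\cdot\|_\mu$ for the $L^2(\mu_t)$ norm. Taking $W'=W^\star$ in (7) gives $\|\Delta\|_\mu^2\ge\rho e^2/(16C_\mu)$.

Let $V^-$ and $a^-$ be the value and the greedy action of $Q(W^-)$. Then
$$V^-(s)-V^\star(s)=\Delta(s,a^-)-\big[V^\star(s)-Q^\star(s,a^-)\big].$$
The bracket is at most $2\max_a|\Delta(s,a)|$, and it vanishes unless the gap at $s$ is at most that amount. Split according to whether the gap exceeds $\sqrt r$. By Assumption 3 and (7), the bracket is nonzero with probability at most $K^{O(1)}\sqrt r$. Also, the behavior policy plays $a^-$ with probability at least $1-\varepsilon_t\ge\gamma$. Hölder's inequality now gives
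$$\gamma\|V^--V^\star\|_\mu\le\sqrt\gamma\,\|\Delta\|_\mu+K^{O(1)}\omega e.\tag{8}$$

By the Bellman equation, the mean update direction is
$$G=\mathbb E\big[\big(Q(W;x)-Q^\star(s,a)-\gamma(V^--V^\star)(s')\big)\nabla_WQ(W;x)\big].$$
By stationarity, $s'$ has the same law as $s$. Put $u=\|W-W^-\|$, and note that $\|Q(W)-Q(W^-)\|_\mu\le K^{O(1)}u$. Then (7), (8) and Cauchy–Schwarz give
$$\delta^\top G\ge(1-\sqrt\gamma)\|\Delta\|_\mu^2-K^{O(1)}e(u+\omega e).$$
Consequently there are $\lambda=\rho K^{-O(1)}\le1$ and $\Lambda=K^{O(1)}\ge1$ such that
$$\delta^\top G\ge\lambda e^2-\Lambda eu,\qquad\|G\|\le\Lambda(e+u).\tag{9}$$

**The iteration.** The temporal-difference error and the gradient have fourth moments $K^{O(1)}$. This follows from Lemma 4, Assumption 3, the identity $Q=\langle W_L,\nabla_{W_L}Q\rangle$ and the Bellman equation. Enlarge $\Lambda$ if necessary. By Chebyshev's inequality, with probability at least $1-1/K$, every mini-batch direction computed inside the ball of radius $r/2$ is within $\zeta=\Lambda\sqrt{TM/N}$ of its mean.

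Choose $h=\eta M=\lambda/(32\Lambda^2)$. By (9), outer loop $t$ moves the weights by at most $u_t=2h(\Lambda e_t+\zeta)$, and
$$e_{t+1}^2\le e_t^2-2h(\lambda e_t^2-\Lambda e_tu_t-e_t\zeta)+u_t^2\le(1-h\lambda)e_t^2+5h\zeta^2/\lambda.$$
Hence $e_t\le(1-h\lambda)^{t/2}e_0+3\zeta/\lambda$, and $\sum_tu_t\le4\Lambda e_0/\lambda+T\zeta$. For large $C$, the hypotheses make this sum plus the initial distance smaller than $r/2$. By induction, all iterates stay in the ball. The bound on the function error is (7). This proves Theorem 3.

For Corollary 2, take $T=\lceil\Gamma\log(2/\beta)\rceil$ and $N=\lceil4\Gamma^2T^3M/\beta^2\rceil$. The values of $\Gamma$ follow from Theorem 1 and Lemma 2.

For the converse, take an edge $(j,i)\in\mathcal E$ from Appendix B.2 with $s=0$. Since $h_i\ge0$, decreasing $w_{ji}$ changes the network only where $z_i>0$ and $z_j>0$. This set has mass at most $p$, so $o(1/p)$ inputs miss it with probability tending to one. The decrease changes $w_{ji}w_{11}/(w_{j1}w_{1i})$, which every rescaling preserves. ∎

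## C Proof of Lemma 1

The *corner* $\mathcal C$ of an edge $(j,i)$, with $j$ in layer $\ell$, is the set of hidden neurons among $o_{\ell-2},o_{\ell-1},i,j$.

**Lemma 5.** With probability $1-O(1/K)$, every edge has a set of regular inputs, of mass at least $K^{-O(1)}e^{-\kappa(g_i^2+g_j^2)/2}$, on which
$$|z_v|\le K^{-20}\ \ (v\in\mathcal C),\qquad|z_v|\ge K^{-7}\ \ (v\notin\mathcal C),\qquad|J_j|\ge K^{-8}.$$

Fix an edge, an input $x$ in its set, and a direction $\delta$. A dot denotes the derivative along $\delta$ at $W^\star$. For $s\in\{\alpha,1\}^{\mathcal C}$, let $S^s$ be $S(x)$ with its entries on $\mathcal C$ replaced by $s$. The frozen network with these slopes computes a linear function $y\mapsto\Phi_s(W)^\top y$, where $\Phi_s$ is polynomial in $W$.

**Step 1: every pattern occurs near $x$.** Let $y=x+K^{-10}x'$ with $x'\sim\nu$. By (2), the frozen pre-activations satisfy
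$$z^s(y)=RUy+Ez^s(y),\qquad E=RB(S^s-S).$$
Only the columns of $E$ indexed by $\mathcal C$ are nonzero, and its entries are at most $K^{-1/3}$. So $z^s_{\mathcal C}(y)$ is $(RUy)_{\mathcal C}$ multiplied by a matrix within $o(1)$ of the identity.

By (R2) and (R3), this vector is Gaussian, its mean has norm at most $4K^{-20}$, and its standard deviation in every direction lies in $[K^{-18}/2,\,4K^{-9}]$. Its density on the ball of radius $K^{-18}$ is therefore at least $cK^{9|\mathcal C|}$. With probability at least $cK^{-36}$, it lies in that ball and has the signs prescribed by $s$.

The rows of $RU$ have norm at most $K$. Hence $\|RU(y-x)\|_\infty\le K^{-8}$, except with probability $2KLe^{-K^2/2}$. When both events occur, all neurons outside $\mathcal C$ keep their signs. Thus $S(y)=S^s$, with no pre-activation equal to zero, with probability at least $K^{-37}$.

**Step 2: the linear maps are controlled by $F$.** On this event, $\dot Q(y)=\dot\Phi_s^\top y$. The variable $\dot\Phi_s^\top y$ is Gaussian with standard deviation $K^{-10}\|\dot\Phi_s\|$. Any nondegenerate Gaussian lies within $\theta$ standard deviations of zero with probability at most $\theta$. Taking $\theta=K^{-37}/2$ gives
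$$\mathbb E_{x'}\dot Q(y)^2\ge K^{-O(1)}\max_s\|\dot\Phi_s\|^2.$$
The function $\dot Q$ is positively homogeneous, so $\mathbb E_{x,x'\sim\nu}\dot Q(y)^2=(1+K^{-20})\,\delta^\top F\delta$. Hence some $x$ in the set of Lemma 5 satisfies
$$\max_s\|\dot\Phi_s\|^2\le K^{O(1)}e^{\kappa(g_i^2+g_j^2)/2}\,\delta^\top F\delta.\tag{10}$$

**Step 3: mixed differences.** Fix this $x$. Write $o=o_{\ell-2}$ and let $v\in\{i,o_{\ell-1}\}$. Choose a unit vector $y_0$ and a function $Z(W)$ as follows.

- If $\ell\ge3$, let $y_0$ point along $\nabla_xz_o$, and let $Z(W)$ be the frozen pre-activation of $o$ at $y_0$. Then $Z(W^\star)\ge K^{-8}$ by (R3).
- If $\ell=2$, let $y_0$ be the coordinate vector of the input $o$, and let $Z=1$.
- If $\ell=1$, let $y_0$ be the coordinate vector of the input $v$, and let $Z=1$.

The quantity $\Phi_s(W)^\top y_0$ is a sum over paths of products of weights and slopes. Take its mixed difference in the slopes of the hidden neurons among $o,v,j$, and let $n\le3$ be their number. Only the paths through these neurons survive. As a polynomial in $W$, the result is
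$$(1-\alpha)^n\,Z\,w_{vo}\,w_{jv}\,J_j.\tag{11}$$
The factor $Z$ involves only weights up to $o$, and $J_j$ involves only weights after $j$. Neither depends on $v$.

At $W^\star$, the absolute value of (11) is at least $K^{-O(1)}$. Its derivative along $\delta$ is at most $8\max_s\|\dot\Phi_s\|$ in absolute value. Dividing the derivative by the value gives
$$\Big|\frac{\dot Z}{Z}+\xi_{vo}+\xi_{jv}+\frac{\dot J_j}{J_j}\Big|\le K^{O(1)}\max_s\|\dot\Phi_s\|.$$
The difference of the expressions for $v=i$ and $v=o_{\ell-1}$ is $D_{ji}(\delta)$. Now (10) proves Lemma 1. ∎

## D Proof of Lemma 5

We need a small-ball lower bound that holds for almost every realization of the weights. It combines the second moment method with Gaussian concentration, applied at several scales.

**Lemma 6.** Fix an integer $n\ge1$. Let $X$ have mass at least $\exp(-K^{1/40})$, and let the unit vectors $u(x)$ satisfy (4) on $X$. Let $y:X\to[-H,H]$ with $H\le K^{1/100}$. With probability at least $1-K^{-10}$ over a standard Gaussian vector $w$,
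$$\nu\{x\in X:\ |w^\top u(x)-y(x)|\le K^{-n}\}\ge K^{-n-1}e^{-H^2/2}\,\nu(X).$$

*Proof.* Put $\vartheta=K^{-1/15}$. We first prove the bound with window $\vartheta$ and factor $c\vartheta e^{-H^2/2}$. For this step, allow $\nu(X)\ge\exp(-2K^{1/40})$ and $H\le2K^{1/100}$.

Let $f(w)$ be the fraction of $X$ on which $|w^\top u-y|\le\vartheta/2$. Then $\mathbb Ef\ge c\vartheta e^{-H^2/2}$. If two standard Gaussians have correlation at most $K^{-1/7}$ in absolute value, their joint density on $[-H-1,H+1]^2$ is at most twice the product density. By (4),
$$\mathbb Ef^2\le2(\mathbb Ef)^2+\iota/\nu(X)^2\le3(\mathbb Ef)^2.$$
By the Paley–Zygmund inequality, $\mathcal G=\{f\ge\mathbb Ef/2\}$ has probability at least $1/12$.

Gaussian concentration in the form of [26] states that $\mathbb E\exp(\operatorname{dist}(w,\mathcal G)^2/4)\le1/\Pr(\mathcal G)$. So, except with probability $12e^{-(\log K)^2/4}$, some $w'\in\mathcal G$ satisfies $\|w-w'\|\le\log K$.

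Let $X'$ be the set counted by $f(w')$. For independent $x,x'$ drawn from $\nu$ conditioned on $X'$, (4) gives
$$\|\mathbb E\,uu^\top\|_F^2=\mathbb E\big(u(x)^\top u(x')\big)^2\le K^{-2/7}+\iota/\nu(X')^2\le4K^{-2/7}.$$
Hence $((w-w')^\top u)^2$ has mean at most $2K^{-1/7}\log^2K=o(\vartheta^2)$ on $X'$. At least half of $X'$ therefore satisfies $|w^\top u-y|\le\vartheta$. This completes the first step.

Now write $w=a_0w_0+\sum_{k=1}^{15n-1}\vartheta^kw_k$, with independent standard Gaussians $w_k$ and $a_0^2=1-\sum_k\vartheta^{2k}$. Apply the first step to $w_0$ with target $y/a_0$, noting that $H^2/a_0^2\le H^2+1$. On the surviving inputs the residual is at most $\vartheta$.

At stage $k$, divide the residual by $\vartheta^k$. This gives a target in $[-1,1]$ that is independent of $w_k$. Applying the first step again leaves a residual of at most $\vartheta^{k+1}$. After $15n$ stages, the residual is at most $K^{-n}$ on a fraction at least $c^{15n}K^{-n}e^{-(H^2+1)/2}$ of $X$. ∎

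*Proof of Lemma 5.* Fix an edge. We reveal the weights layer by layer and maintain a set of inputs that depends only on what has been revealed. We stop if an event of Lemma 3 is seen to fail. In layer $\ell$, proceed as follows.

1. Intersect the set with $X_\ell$. Reveal all offsets of the layer, which determines $o_\ell$.

2. Reveal $\tilde w_v$ for the neurons outside $\mathcal C$. Delete the inputs at which one of them has $|z_v|<K^{-7}$. By (3), each input is deleted with probability at most $3LK^{-6}$. By Markov's inequality, the deleted fraction exceeds $1/K$ with probability at most $3LK^{-5}$.

3. Reveal $\tilde w_v$ for the neurons of $\mathcal C$, one at a time. Apply Lemma 6 with $n=21$ and $y=-g_v\tau$, for which $H^2\le\kappa g_v^2+1$. Keep the inputs that it provides. They satisfy $|z_v|\le K^{-20}$.

It remains to control $J_j$. It equals $1/K$ if $j$ is in layer $L$, and $1$ if $j$ is the output. Otherwise, layer $L$ contains no neuron of $\mathcal C$. Let $t=\partial h_{L-1}/\partial h_j$. On the current set $|h_j|\le K^{-20}$, and the Jacobian in Lemma 3(d) maps $h_\ell$ to $h_{L-1}$. So the component of $t$ orthogonal to $h_{L-1}$ has length at least $1/2$.

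Given the earlier layers and $z_L(x)$, the variable
$$J_j=\frac1K\sum_{v\text{ in layer }L}\phi'(z_v)\,w_v^\top t$$
is Gaussian. Its standard deviation is at least $K^{-3/2}/2$ unless every $z_v$ is negative, which has probability $2^{-K}$. Thus $|J_j|<K^{-8}$ has probability at most $K^{-6}$. Delete these inputs. The deleted fraction exceeds $1/K$ with probability at most $K^{-5}$. Finally, delete the irregular inputs.

Step 3 is used at most four times, and the reference neurons have $\kappa g_v^2\le1$. The fractional deletions cost a constant factor in total, and the other deletions remove mass at most $(L+1)\iota$. Since $\kappa\log^2K\le K^{1/100}$, the mass stays above $\exp(-K^{1/40})$, as Lemma 6 requires. The final mass is at least $K^{-O(1)}e^{-\kappa(g_i^2+g_j^2)/2}$.

The failure probability for one edge is $O(L^2K^{-5})$, and there are at most $3K^3$ edges. ∎

## E Additional Proofs of the Lemmas in Appendix B

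### E.1 Proof of Lemma 2

With $y_\ell=1-c_\ell$, recursion (1) reads $y_{\ell+1}=y_\ell-bf(y_\ell)$, where $f(y)=\int_0^y\arccos(1-u)\,du$. The ratio $\arccos(1-u)/\sqrt u$ is increasing. So $f(y)/y^{3/2}$ increases from $2\sqrt2/3$ at $y=0$ to $1$ at $y=1$.

Since $(1-t)^{-1/2}\le1+t$ for $t\in[0,1/2]$, we obtain $y_{\ell+1}^{-1/2}-y_\ell^{-1/2}\le b$. This gives the first claim. For $\alpha=0$ we have $y_\ell\to0$, and these increments tend to $\sqrt2/(3\pi)$. This gives the second. ∎

### E.2 Proof of Lemma 3

Part (a) follows from Gaussian tail and density bounds and a union bound. For the rest, first take probabilities over both the weights and the inputs. Call a probability *tiny* if it is at most $K^{O(1)}\exp(-cK^{1/10})$. A tiny probability is smaller than $\iota^4$.

**Propagation of a vector.** Let $t$ be a vector in layer $\ell-1$, determined by $x$ and the earlier layers. Suppose $h_{\ell-1}\ne0$, and let $t'=\operatorname{diag}(\phi'(z_\ell))W_\ell^\top t$. The symmetry $w_j\mapsto-w_j$ gives
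$$\mathbb E\big[\phi'(z_j)^2(w_j^\top t)^2\big]=\tfrac{1+\alpha^2}2\,\sigma_\ell^2\|t\|^2.$$
By Bernstein's inequality, $\sigma_{\ell+1}^2\|t'\|^2=(1\pm K^{-1/5})\sigma_\ell^2\|t\|^2$, except with tiny probability. Across all layers the relative error is $O(LK^{-1/5})$. Polarization gives the corresponding statement for inner products, and in particular (d).

**Regularity.** Each of the following fails with tiny probability.

- Propagating $x$ gives the bounds on $v_\ell$. The output is an average of $K$ conditionally independent sub-Gaussian variables with mean $(1-\alpha)\sqrt{v_L/2\pi}$. This gives (R1).

- Propagate the coordinate vectors. The nonzero entries of $RB$ and $RU$ are then conditionally centered Gaussians with variances $O(1/K)$ and $O(1/d)$. This gives (R2).

- Let $n_0=\lceil K^{1/10}\rceil$, and propagate the first $n_0$ input coordinate vectors. Since $n_0LK^{-1/5}=o(1)$, the first $n_0$ coordinates of $\nabla_xz_j$ have conditional covariance at least $I/(2d)$, given the earlier layers and the other neurons of its layer. Their distance from a given three-dimensional space is at least $d^{-1/2}\ge1/K$, except with probability $e^{-cn_0}$. Ordering any four rows by layer, the product of their singular values is at least $K^{-4}$. The largest is at most $2K$ by (R2). This gives (R3).

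- While $v_\ell\ge1/4$, each neuron has $|z_j|\le K^{-2}$ with conditional probability at most $2K^{-2}$. A binomial tail bound gives (R4).

Markov's inequality over the weights now proves (b).

**Correlations.** Write $\hat h_\ell=h_\ell/\|h_\ell\|$. For independent inputs, $|\hat h_0(x)^\top\hat h_0(x')|\le K^{-1/5}$ except with tiny probability. If $(Z,Z')$ are standard Gaussians with correlation $c$, then $\mathbb E[\phi(Z)\phi(Z')]/\mathbb E\phi(Z)^2$ is the image of $c$ under the map in (1). That map has derivative $1-b\arccos c\in[0,1]$. Bernstein's inequality in each layer therefore gives
$$|\hat h_\ell(x)^\top\hat h_\ell(x')-c_\ell|\le K^{-1/6}\quad\text{for all }\ell,\tag{12}$$
except with tiny probability.

With probability at least $1-\iota$ over the weights, the pairs violating (12) have mass at most $\iota^3$. For $x$ outside a set of mass $\iota^2$, we may then average (12) over $x'$. With $\bar h=\mathbb E_x\hat h_\ell$, both $\hat h_\ell(x)^\top\bar h$ and $\|\bar h\|^2$ equal $c_\ell+O(K^{-1/6})$.

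For $1\le\ell<L$ we have $c_\ell\ge b\gg K^{-1/6}$ and $1-c_\ell\ge L^{-2}$. Hence $p(x)=\hat h_\ell(x)^\top m_\ell$ is positive, and both $p(x)^2$ and $p(x)p(x')$ equal $c_\ell+O(K^{-1/6})$. For layer $\ell+1$, set
$$u=\frac{\hat h_\ell-p\,m_\ell}{\sqrt{1-p^2}},\qquad\tau=\frac p{\sqrt{1-p^2}},\qquad\lambda=\sqrt{v_{\ell+1}(1-p^2)}.$$
For the first layer use $p=0$. Then (3) holds. The errors in $\tau^2$ and in $u(x)^\top u(x')$ are $O(L^4K^{-1/6})\le K^{-1/7}$. Defining $X_{\ell+1}$ as the set on which the stated pointwise bounds hold, including (d) for the last layer, proves (c). ∎

### E.3 Proof of Lemma 4

Let $x$ be regular and $\mathcal Z=\{j:|z_j|\le K^{-2}\}$. Let $(U',B')$ be the weights of $W$, and let the slopes $S'$ differ from $S$ only on $\mathcal Z$. We use the operator norm on $\ell_\infty$.

By (R2), $R=I+RBS$ has norm at most $K$. By (R2) and (R4), the matrix $E$ in (2) has norm at most $K^{-1/12}+K^{O(1)}r\le1/2$. So $(I-B'S')^{-1}$ has norm at most $2K$. The frozen pre-activations $z'$ satisfy $(I-E)(z'-z)=R(U'-U)x+Ez$, and hence
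$$\|z'-z\|_\infty\le2K^{-1/12}K^{-2}+K^{O(1)}r<K^{-2}.$$
Thus no neuron outside $\mathcal Z$ changes sign under any such $S'$. By induction on the layers, the true slopes at $W$ are of this form. The bound on the inverse then gives $\|\nabla_WQ(W;x)\|\le K^{O(1)}$.

With $S'=S$, both $z'$ and the inverse change by only $K^{O(1)}r$. So if $\min_j|z_j|>K^{O(1)}r$, the slopes are unchanged and the gradient changes by at most $K^{O(1)}r$.

Over weights and inputs, $\sum_j|z_j|^{-1/2}$ has expectation $O(KL)$ on the event (R1). With probability $1-O(1/K)$, its integral over regular inputs is therefore at most $K^3$. For every $u>0$, the regular inputs with $\min_j|z_j|\le u$ then have mass at most $K^3\sqrt u$. This yields the term $K^{O(1)}r^{1/4}$.

On irregular inputs, use the crude bound $\|\nabla_WQ\|\le K^{O(L)}\|x\|$. By Cauchy–Schwarz, they contribute at most $K^{O(L)}\iota^{1/4}\le\iota^{1/5}$ in $L^2(\nu)$, and at most $1$ in $L^4(\nu)$. ∎
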